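# Conservative Policy Iteration in Zero-Sum POSGs: Universality and an Exponential Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration (CPI) moves every decision rule part of the way towards a locally best action. With suitable step sizes, it converges in matrix games and in single-agent problems. We show that in finite-horizon zero-sum partially observable stochastic games (zs-POSGs) it can perform arbitrary space-bounded computation. For every Boolean network, we build a game of polynomial size in which self-play simulates the network and stays exploitable until the network accepts. Deciding whether CPI ever reaches an approximate equilibrium is therefore PSPACE-hard, although a linear program solves the same game in polynomial time. The proof uses only three elementary properties of the update. It also covers local fictitious play, projected ascent, and magnetic mirror descent on action values. We then let the step size depend on the stage. For CPI to reach a small constant accuracy in all two-action games of horizon $T$, the ratio between the largest and smallest step sizes must be $2^{\Omega(T)}$. A ratio of $2^{O(T\log T)}$ suffices, and the guarantee holds for the last iterate.

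## 1 Introduction

In a partially observable stochastic game, each player chooses actions from a private history of actions and observations (Hansen et al., 2004). The zero-sum case can be solved by a linear program over these histories (Koller et al., 1996). It can also be solved by dynamic programming over occupancy states (Delage et al., 2023; Escudie et al., 2025). Both routes build a large global object. Escudie, Sabatelli and Dibangoye (2026) propose a lighter scheme, modelled on the conservative policy iteration of Kakade and Langford (2002). It stores one policy per player, computes a local improvement at each stage, and averages it into the current decision rule.

Whether such a scheme can converge in general is left unsettled. Their guarantee assumes that their max–min backup approximates a certain continuous dynamics. Without that assumption, the algorithm fails on a two-stage example (Proposition 1). We therefore study the original backup of Kakade and Langford, which is greedy for the current action values. The analysis of Escudie et al. (2026) also raises a further question, because it lets different stages move at different speeds. Is such a separation necessary, and how large must it be?

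Earlier policy-update methods do not answer this question. Fictitious play converges in zero-sum matrix games (Robinson, 1951). Its standard convergent extension to sequential games weights each update by reach probabilities (Heinrich et al., 2015). Counterfactual regret minimisation also uses such weights (Zinkevich et al., 2007). Hendon et al. (1996) study unweighted fictitious play and characterise its limits when they exist. Sokota et al. (2023) prove that magnetic mirror descent converges in normal and sequence form. With action-value feedback, they observe convergence without a guarantee. The closest positive result is due to Liu et al. (2025). They obtain best-iterate convergence for a regularised optimistic method whose step sizes increase with depth by game-dependent factors.

Existing negative results concern other mechanisms. Follow-the-regularised-leader dynamics cycle in zero-sum games, but they already do so in matrix games (Mertikopoulos et al., 2018; Perolat et al., 2021). Impossibility and universality theorems for learning dynamics use general-sum games (Hart and Mas-Colell, 2003; Andrade et al., 2023). Fearnley and Savani (2015) show that it is PSPACE-hard to predict the path of one particular policy-iteration rule in Markov decision processes. We follow them in reducing from circuit iteration.

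We prove three results.

1. **Universality.** A single zero-sum game forces every update rule with three elementary properties to simulate a given Boolean network (Theorem 1). In particular, one fixed game defeats CPI for all step-size sequences.
2. **Necessity.** Stage-dependent step sizes cannot repair CPI unless their spread is exponential in the horizon (Theorem 2).
3. **Sufficiency.** Step sizes that grow geometrically with the stage do repair it. The growth factor depends only on the number of actions and the exploration rate (Theorem 3).

All proofs are in the appendices.

## 2 Preliminaries

**Definition 1.** A finite-horizon zs-POSG has two players, finite sets of states, actions and observations, an initial state distribution, and a horizon $T$. At each stage $t=0,\dots,T-1$, the players act simultaneously and receive opposite rewards. A kernel then draws the next state and one private observation per player.

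A history $h$ of a player lists her past actions and observations. Its stage is $t(h)$. We let the set of available actions depend on $h$. A player with one available action is *idle*. A policy $\pi^i$ assigns a distribution $\pi^i(h)$ over available actions to each history of player $i$. Her expected total reward is $J^i(\pi)$, and $J^2=-J^1$. The exploitability of a joint policy is
$$
\mathrm{expl}(\pi)=\max_{\sigma^1}J^1(\sigma^1,\pi^2)+\max_{\sigma^2}J^2(\pi^1,\sigma^2).
$$

The action value $Q^\pi(h,a)$ is the expected total reward of the owner of $h$, conditional on $h$. Here she plays the actions recorded in $h$, then plays $a$, and then follows $\pi$. This value is defined whenever chance and the opponent allow $h$ to occur. That will always be the case below.

### 2.1 Conservative updates

CPI starts from the uniform policy $\pi_0$. At iteration $k$, it updates every history of both players by
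$$
\pi_{k+1}(h)=(1-\alpha_{k,h})\,\pi_k(h)+\alpha_{k,h}\big[(1-\xi_k)\,\gamma_k(h)+\xi_k\,\mathrm{unif}(h)\big]. \tag{1}
$$
Here $\gamma_k(h)$ is any distribution on the maximisers of $Q^{\pi_k}(h,\cdot)$. The step size is $\alpha_{k,h}\in[0,1]$, and $\xi_k$ is the exploration rate. With $\xi_k=0$, unit steps give ordinary policy iteration, and the steps $1/(k+2)$ give local fictitious play.

Escudie et al. (2026) use a different target. Their stage-$t$ backup freezes both policies before $t$ and the player's own policy after $t$. It then maximises her reward against an opponent who replies optimally from stage $t$ onwards. The standard example of unsafe re-solving (Burch et al., 2014) shows that averaging does not make this backup safe.

**Proposition 1.** *There are a game with $T=2$ and an initial policy on which the exploitability of Algorithm 1 of Escudie et al. (2026) tends to $1$. This holds for all step sizes in $(0,1)$ with divergent sums, even stage-dependent ones, and all uniform exploration rates in $[0,1)$ that tend to zero.*

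From now on, CPI means the update (1).

## 3 Conservative Runs

The lower bound does not depend on the form of (1). It depends on three properties of the sequence of policies. In this section, at most two actions are available at each history.

### 3.1 Three properties of local improvement

A *run* is any sequence $(\pi_k)_{k\ge0}$ of joint policies with $\pi_0$ uniform. For a history $h$ with actions $a$ and $a'$, write
$$
p_k=\pi_k(a\mid h),\qquad g_k=Q^{\pi_k}(h,a)-Q^{\pi_k}(h,a').
$$
We call $g_k$ the *gap* of $a$. Throughout, $\delta=1/20$.

We measure time in *rounds*, which are consecutive finite intervals of iterations. For $r\ge1$, let $k\oplus r$ be the first iteration of the $r$-th round after the round containing $k$. Thus $(k\oplus r)\oplus r'=k\oplus(r+r')$.

**Definition 2.** A run is *$(R,\varepsilon)$-conservative* if the iterations can be partitioned into rounds so that the following hold for every $h$, $a$ and $k$.

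- **(A1) No jump within a round.** If $p_k\le1/2$, the iteration $l>k$ lies in the same round, and the gap is at most $2$ on $[k,l)$, then $p_l\le3/4$.
- **(A2) No commitment to a worse action.** If $g_k\le-\varepsilon$, then $p_{k+1}\le\max(p_k,1/2)$. If $g_k\le-\delta$, then $p_{k+1}\le\max(p_k,\varepsilon)$.
- **(A3) Progress.** If the gap is at most $-\delta$ on $[k,k\oplus R)$, then $p_{k\oplus R}\le\varepsilon$.

The same rounds serve all histories, so $R$ limits how much their speeds can differ. Otherwise the rule may be random, may use memory, and may differ between histories.

**Proposition 2.** *Let $n$ be large and $\varepsilon=n^{-44}$. Suppose that all action values are defined and bounded by $3n^{10}$ in absolute value. Let $\alpha_{k,h}\in[\alpha_k/2,\alpha_k]$, where $\alpha_k\le1$ and $\sum_k\alpha_k=\infty$. Let the updates use estimated gaps $\hat g_k$ with $|\hat g_k-g_k|\le\varepsilon/2$. Then each of the following rules produces an $(n,\varepsilon)$-conservative run.*

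*(a) CPI with $\xi_k\le\varepsilon$ and any tie-breaking. The bracket in (1) may also be replaced by a softmax with temperature at most $n^{-1/4}$.*

*(b) Projected ascent, where $p_{k+1}$ is $p_k+\alpha_{k,h}\hat g_k/2$ clipped to $[0,1]$.*

*(c) Magnetic mirror descent with a uniform magnet and temperature $\tau\in[n^{-1/2},n^{-1/4}]$. The logit $\zeta_k$ of $p_k$ follows $\zeta_{k+1}=(\zeta_k+\alpha_{k,h}\hat g_k)/(1+\alpha_{k,h}\tau)$.*

Action values are continuous in the games built below. For sufficiently small steps, the allowance for estimation error therefore covers the optimistic estimate $2g_k-g_{k-1}$. It also covers backward sweeps that update the stages in place.

### 3.2 Universality

A *network* has gates $u=1,\dots,N$. Gate $u$ has a bias $w_u\in\{\pm1,\pm3\}$ and a set $I(u)$ of at most two inputs, with weights $w_{uv}\in\{\pm2\}$. The network defines a map $f:\{0,1\}^N\to\{0,1\}^N$ by
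$$
f(z)_u=1\iff w_u+\sum_{v\in I(u)}w_{uv}z_v>0 .
$$
These gates include all conjunctions and disjunctions of at most two literals. Write $z^r=f^r(0)$. The *acceptance time* $r^*$ is the least multiple $r$ of $4$ with $z^r_1=1$. It is infinite if there is none.

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $f$ be a network with at most $n$ gates. There is a zs-POSG $\mathcal M(n,f)$ with horizon $n^{10}+3$ and total rewards bounded by $3n^{10}$, whose game tree can be built in time polynomial in $n$, such that every $(n,n^{-44})$-conservative run satisfies the following.*

*(i) $\mathrm{expl}(\pi_k)\ge1/13$ for every iteration $k\le r^*$. If $f$ never accepts, this holds for all $k$.*

*(ii) If $r^*<\infty$, then $\mathrm{expl}(\pi_k)=O(1/n)$ for all sufficiently large $k$, with an absolute implied constant.*

**Corollary 1.** *Fix CPI without exploration, or projected ascent, with any common step sizes $\alpha_k\in(0,1]$ of divergent sum. Given an explicit zero-sum game tree with perfect recall, it is PSPACE-hard to decide whether some iterate has exploitability below $1/13$. There are trees of size $s$ on which this happens, but only after $2^{s^{\Omega(1)}}$ iterations. Both statements hold for magnetic mirror descent when the temperature is part of the instance.*

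### 3.3 The game

Set $L=n^{10}$, $\eta=n^{-11}$ and $\varepsilon=\eta^4$.

**Openings.** The game is built on matching pennies. Its four opening actions are indexed by $m\in\mathbb Z_4$. Player 1 owns $1$ and $3$, and player 2 owns $0$ and $2$. Action $m$ *wins* against action $m-1$.

**Chains.** A *chain* of length $\ell$ is a sequence of $\ell$ decisions, called nodes, of one player. At each node she chooses *go* or *stop*, and stopping ends the chain. She *passes* if she goes at every node. She receives a *prize* for passing and pays a *toll* for each go. *Standard terms* are prize $1$ and toll $\eta$. *Penalty terms* are prize $0$ and toll $1$. All payments are made between the two players.

| Chain | Owner | Length | Role |
|---|---|---|---|
| $S_m$ | owner of $m$ | $n^2$ | erases $C_{m+1}$ after a delay |
| $C_m$ | owner of $m$ | $n^8$ if $m=1$, else $n^4$ | collects the win of action $m$ |
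| $B$ | player 2 | $n^6$ | starts the clock |
| $D$ | player 2 | $n^6$ | stops the clock |
| $M_{m,u}$ | owner of $m$ | $n^{10}$ | stores gate $u$ in bank $m$ |

**Order of play.** Chance draws a hidden scenario with probability proportional to its weight. After the idle stage $0$, each player learns only whether she is *asked* to open. Asked players open at stage $1$. Each player is then told only which chain she must run, if any. Node $j$ of a chain is played at stage $j+1$. No further information arrives, and all payments are made at stage $L+2$.

| Scenario | Weight | Asked | Effect |
|---|---|---|---|
| match | $1$ | both | The owner of the winning action $m$ pays $3/4$ and runs $C_m$ on standard terms. If $m=1$, then $D$ is also run on standard terms. |
| start | $2$ | player 2 | If she opens with $2$, she pays $1$ and runs $B$ on standard terms. |
| switch$(m)$ | $\eta$ | owner of $m-1$ | $S_m$ is run. Its terms are standard if the opening is $m-1$, and penalty otherwise. |
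| reset$(m)$ | $\eta^3$ | owner of $m$ | If the opening is $m$, then $C_m$ and $S_{m-1}$ are run. The terms of $C_m$ are penalty if $S_{m-1}$ is passed, and standard otherwise. |
| store$(m,u)$ | $\eta$ | both | If the openings are $m$ and $m+1$, then $M_{m,u}$ is run on standard terms. |
| bias$(m,u)$ | $\eta^3$ | both | If the openings are $m-1$ and $m$, then $M_{m,u}$ is run with prize $0$ and toll $-w_u$. |
| wire$(m,u,v)$, $v\in I(u)$ | $\eta^3$ | both | If the openings are $m-1$ and $m$, then $M_{m,u}$ and $M_{m-1,v}$ are run. The first has prize $0$. Its toll is $-w_{uv}$ if the second is passed, and $0$ otherwise. |
| halt | $\eta^3$ | both | If the openings are $3$ and $0$, then $D$ and $M_{3,1}$ are run. The terms of $D$ are standard if $M_{3,1}$ is passed, and penalty otherwise. |

There are no other payments. The state records the scenario, the stage, the openings, and each player's number of goes. The tree has $O(nL^2)$ leaves.

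Each chain is entered from a single history of its owner. She runs $S_m$ after not being asked. She runs $C_m$ and $M_{m,u}$ after opening with $m$, $B$ after opening with $2$, and $D$ after opening with $0$. She therefore cannot distinguish the scenarios that use the same chain.

Two effects drive the construction. First, a prize travels slowly backwards along a chain, whereas a large toll reaches all nodes at once. A chain is thus a timer that can be reset quickly. Second, action values are conditional expectations. While the opponent avoids a chain, very rare scenarios decide what its owner learns there. The chains $C_m$ and $S_m$ use these effects to rotate the openings like a clock. Each tick applies $f$ to one memory bank and stores the result in the next.

## 4 Stage-Dependent Step Sizes

We now take $\alpha_{k,h}=\alpha_k\lambda_{t(h)}\le1$, where $\lambda_0,\dots,\lambda_{T-1}>0$ are fixed multipliers. Their *spread* is $\max_t\lambda_t/\min_t\lambda_t$.

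**Theorem 2.** *There are absolute constants $c,\xi_0,T_0>0$ with the following property. Let $T\ge T_0$, and let the multipliers have spread at most $2^{cT}$. Then there is a zs-POSG with horizon $T$, at most two actions per history, and total rewards in $[-1,1]$, on which CPI satisfies*
$$
\mathrm{expl}(\pi_k)\ge c\qquad\text{for all }k.
$$
*The same game works for every sequence $(\alpha_k)$, every tie-breaking rule, and all exploration rates at most $\xi_0$.*

A larger spread is slow for a simple reason. Consider a game whose only decision is at the slowest stage. After $k$ iterations, the wrong action still has probability at least $1/2-k2^{-cT}$. Every choice of multipliers thus either fails or needs exponentially many iterations, on a game tree with $O(T)$ nodes.

An exponential spread does restore convergence. The idea of letting deeper decisions move faster comes from Liu et al. (2025). Here it applies to the greedy update, without regularisation or optimism.

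**Theorem 3.** *Consider any zs-POSG with horizon $T$, at most $K$ actions per history, and total rewards in $[-1,1]$. Run CPI with a constant exploration rate $\xi\in(0,1)$ and any tie-breaking. Suppose that $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and*
$$
\lambda_{t+1}\ge(1+4K/\xi)\,\lambda_t\qquad\text{for all }t.
$$
*Then $\limsup_k\mathrm{expl}(\pi_k)\le4\xi T$.*

For a target exploitability $\kappa\in(0,1)$, take $\xi=\kappa/(4T)$. A spread of $(1+16KT/\kappa)^{T-1}$ then suffices. For fixed $K$ and small fixed $\kappa$, Theorems 2 and 3 agree up to a factor $\log T$ in the exponent.

## 5 Conclusion

The zero-sum structure does not by itself control local policy improvement under imperfect information. When all stages move at comparable speeds, self-play can simulate any space-bounded computation. For CPI with fixed stage multipliers, an exponential separation of speeds is necessary, and a slightly larger one is sufficient.

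The results have limits. The constants in the lower bound are very large, so it says nothing about small benchmarks. It also requires small exploration rates. It does not address methods that weight updates by reach probabilities, add substantial regularisation to the rewards, or accumulate unbounded sums of values. Theorem 3 gives no rate in discrete time. The factor $\log T$ remains open, as does the case of different multipliers for the two players.

### AI use statement

The results and the text were produced by an AI system. No experiment was run, and the proofs have not been machine-checked.

## A Proofs

Fix an $(n,\varepsilon)$-conservative run in $\mathcal M(n,f)$. We write $o(1)$ for any quantity bounded by an absolute constant times $1/n$. Note that $\eta L=1/n$.

Let $x_m$ be the probability that the owner of $m$ opens with $m$ when asked, so $x_m+x_{m+2}=1$. Action $m$ is *on* if $x_m\ge1-\varepsilon$. Let $\mathrm{pass}(Z)$ be the product of the go probabilities of chain $Z$. We abbreviate it to $c_m$, $c_B$ and $c_D$ for $C_m$, $B$ and $D$.

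### A.1 Chains

Fix the scenario and the opponent's play. The reward of a chain's owner is then affine in the indicator of passing and in her number of goes. For a chain that sets the terms of another, we count the resulting change in reward as its prize. Neither player observes anything while the chains are run. The gap of *go* at node $j$ is therefore
$$
g^{(j)}=\mu P_j-\nu N_j. \tag{2}
$$
Here $\mu$ and $\nu$ are the expected prize and toll, conditional on entering the chain. They do not depend on $j$. Given a go at node $j$, $P_j$ is the probability of passing, and $N_j\in[1,L]$ is the expected number of goes from $j$ onwards.

At a given iteration, we call the chain

- *tolled* if $\mu\le2$ and $\nu\ge\eta/2$;
- *open* if $\nu\le2\eta$ and $\mu-\nu\ge1/4$;
- *erasing* if $|\mu|\le1/8$ and $\nu\ge1/4$;
- *writing* if $|\mu|\le1/8$ and $\nu\le-1/4$.

A chain is *blank* if all its go probabilities are at most $1/2$. It is *full* if they are all at least $1-\varepsilon$. A blank chain has $\mathrm{pass}\le\varepsilon$, and a full chain has $\mathrm{pass}\ge1-L\varepsilon$.

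**Lemma 1.** *Let $Z$ be a chain of length $\ell$.*

*(a) If $Z$ is erasing on $[k,k\oplus n)$, it is blank at $k\oplus n$. It stays blank while it is erasing. The same holds with "writing" and "full".*

*(b) If $Z$ is blank at $k$ and tolled on $[k,l)$, where $k\le l\le k\oplus(100\ell/n)$, then $\mathrm{pass}(Z)\le\varepsilon$ at $l$.*

*(c) If $Z$ is open on $[k,k\oplus\ell n)$, it is full at $k\oplus\ell n$. It stays full while it is open.*

*(d) If $\mathrm{pass}(Z)\ge1/4$ at $k$ and $Z$ is open on $[k,k\oplus n)$, it is full at $k\oplus n$.*

*Proof.* (a) By (2), all gaps of an erasing chain are at most $-1/8$. All gaps of a writing chain are at least $1/8$. Apply (A2) and (A3).

(b) Let $b=\lceil\log(1/\varepsilon)/\log(4/3)\rceil$. Then $(3/4)^b\le\varepsilon$ and $b\le n/101$. Write $k\oplus0=k$. We claim that at $k\oplus r$, if this is at most $l$, the first $\ell-rb$ nodes have go probability at most $1/2$. This holds for $r=0$.

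Assume it for some $r\le100\ell/n$, so that $\ell-rb\ge b$. The gaps of a tolled chain are at most $2P_j-\eta/2\le2$. By (A1), the first $\ell-rb$ nodes stay at or below $3/4$ during this round, up to $l$. Hence $\mathrm{pass}(Z)\le\varepsilon$ there. Moreover, each node $j\le\ell-(r+1)b$ has $P_j\le\varepsilon$, so its gap is at most $2\varepsilon-\eta/2\le-\varepsilon$. By (A2), its go probability is still at most $1/2$ when the next round starts. This proves the claim and (b).

(c) For an open chain,
$$
g^{(j)}=(\mu-\nu)P_j-\nu(N_j-P_j)\ge P_j/4-2/n. \tag{3}
$$
Suppose that all nodes after $j$ have go probability at least $1-\varepsilon$. Then node $j$ and all later nodes have gap at least $\delta$. Apply (A2) and (A3) to *stop*. The later nodes keep their bound, and node $j$ reaches it within $n$ rounds. Conclude by backward induction on $j$.

(d) We show by induction on the iterations that each go probability stays at or above the minimum of $1-\varepsilon$ and its value at $k$. While this holds, $P_j\ge(1-\varepsilon)^L/4$ for all $j$. By (3), all gaps are at least $1/16-o(1)\ge\delta$. Thus (A2) continues the induction, and (A3) applies to all nodes at once. ∎

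### A.2 Prizes, tolls and opening gaps

Bank $m$ *holds* $z$ if $M_{m,u}$ is full whenever $z_u=1$, and $\mathrm{pass}(M_{m,u})\le\varepsilon$ whenever $z_u=0$.

**Lemma 2.** *All action values are defined and continuous on the whole policy space. The chains $B$, $D$, $C_m$ and $S_m$ are always tolled, and $B$ is always open. Moreover:*

*(a) $S_m$ is open if $m-1$ is on. It is erasing if $m+1$ is on.*

*(b) $C_m$ is open if $m-1$ is on or $\mathrm{pass}(S_{m-1})\le\varepsilon$. It is erasing if $m+1$ is on and $S_{m-1}$ is full.*

*(c) $D$ is open if $M_{3,1}$ is full. It is erasing if $3$ is on and $\mathrm{pass}(M_{3,1})\le\varepsilon$.*

*(d) $M_{m,u}$ is open and tolled if $x_{m+1}\ge1/2$.*

*(e) Suppose that bank $m-1$ holds $z$. Then $M_{m,u}$ is open if $f(z)_u=1$, and tolled if $f(z)_u=0$. If also $m-1$ is on, it is writing in the first case and erasing in the second.*

*Proof.* The chain $B$ always has standard terms.

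The chain $S_m$ is run with weight $\eta$ in switch$(m)$, and with weight $\eta^3x_{m+1}$ in reset$(m+1)$. In the latter it has no toll, and its prize lies in $[0,L+1]$. Hence
$$
\mu=x_{m-1}+o(1),\qquad \nu=(1+o(1))(\eta x_{m-1}+x_{m+1}).
$$
So $S_m$ is tolled, and (a) holds.

The chains $C_m$ and $D$ have penalty terms with some conditional probability $\theta$, and standard terms otherwise. Thus $\mu=1-\theta$ and $\nu=\eta(1-\theta)+\theta$, so they are tolled. The two values of $\theta$ are
$$
\theta(C_m)=\frac{\eta^3\,\mathrm{pass}(S_{m-1})}{x_{m-1}+\eta^3},\qquad
\theta(D)=\frac{\eta^3x_3\,(1-\mathrm{pass}(M_{3,1}))}{x_1+\eta^3x_3}.
$$
The hypotheses for being open give $\theta\le\eta$. Those for erasing give $\theta=1-o(1)$. This proves (b) and (c).

For $M_{m,u}$, split according to the opponent's opening. If it is $m+1$, the chain is run in store$(m,u)$ and in at most $n+1$ scenarios of weight $\eta^3$. In those scenarios it has no toll, and its prize is at most $2L$ in absolute value. This part has weight $(1+o(1))\eta x_{m+1}$, mean prize $1+o(1)$, and mean toll $(1+o(1))\eta$.

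If the opening is $m-1$, let $q=1+|I(u)|\le3$. This part has weight $q\eta^3x_{m-1}$, prize $0$, and mean toll
$$
-\frac1q\Big(w_u+\sum_{v\in I(u)}w_{uv}\,\mathrm{pass}(M_{m-1,v})\Big).
$$
If $x_{m+1}\ge1/2$, the second part has conditional probability $O(\eta^2)$. This gives (d).

Now let bank $m-1$ hold $z$. The integer $w_u+\sum_v w_{uv}z_v$ is odd. So the displayed toll is at most $-1/3+o(1)$ if $f(z)_u=1$, and at least $1/3-o(1)$ otherwise. Being open and being tolled are convex conditions on $(\mu,\nu)$, and the first part satisfies both. This proves the first claim of (e). If $m-1$ is on, the first part has conditional probability $O(\eta^2)$. This proves the second claim.

Every total weight above is positive for every policy. Hence the action values are defined and continuous. ∎

An opening action is *favoured* if its gap is at least $\delta$. By (A2) and (A3), an action that remains favoured is on within $n$ rounds, and it stays on. Define
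$$
G_m=x_{m-1}\big(c_{m-1}+c_m-\tfrac32\big)-x_{m+1}\big(c_{m+1}+c_{m+2}-\tfrac32\big).
$$
Let **(H)** be the condition that $B$ is full and $c_D\le\varepsilon$.

**Lemma 3.** *The gaps $\Delta_m$ of the opening actions satisfy $\Delta_{m+2}=-\Delta_m$ and*
$$
\Delta_3=G_3+x_0c_D+o(1),\qquad
\Delta_0=\tfrac13\big(G_0+x_1c_D+2(1-c_B)\big)+o(1).
$$
*In particular, $m$ is favoured if $G_m\ge1/5$ and either (H) holds or $m\in\{0,3\}$.*

*Proof.* Under any policies, the scenarios other than match and start contribute $o(1)$ to the weighted reward. So do the tolls in match and start. Apart from $D$, action $m$ earns
$$
x_{m-1}(c_m-\tfrac34)-x_{m+1}(c_{m+1}-\tfrac34) \tag{4}
$$
in the match. Subtracting the same expression for $m+2$ gives $G_m$, and $G_{m+2}=-G_m$. The terms in $c_D$ and $c_B$ are read from the table. Player 1 is asked with total weight $1+o(1)$, and player 2 with total weight $3+o(1)$. The last claim follows from $1/15>\delta$. ∎

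### A.3 The clock

We say that *phase $m$ is ready* if

- $m-1$ and $m$ are on;
- $C_{m-1}$, $C_m$ and $S_{m+1}$ are full;
- $C_{m+2}$, $S_{m+2}$ and $S_{m+3}$ are blank.

**Lemma 4 (Waiting).** *Let phase $m$ be ready at $k$, with $c_{m+1}<1/4$. If $m\ne0$, assume (H) at $k$. Then $C_{m+1}$ is open at $k$, and phase $m$ is ready at $k+1$. For $m=0$, the hypothesis $c_1<1/4$ may be replaced by "$D$ is full".*

*Proof.* By Lemma 2, the chains $C_{m-1}$, $C_m$, $C_{m+1}$ and $S_{m+1}$ are open. The chains $C_{m+2}$, $S_{m+2}$ and $S_{m+3}$ are erasing. By Lemma 1(a) and (c), the full chains stay full and the blank chains stay blank.

Also $G_m=1/2+o(1)$ and $G_{m-1}=1/2-c_{m+1}+o(1)$. Both actions are favoured by Lemma 3, so they stay on. If $m=0$ and $D$ is full, then $\Delta_3\ge1/2-o(1)$ for every value of $c_1$. ∎

**Lemma 5 (Ticking).** *Let phase $m$ be ready at $k$, with $c_{m+1}\ge1/4$. Assume (H) on $[k,k\oplus2n^3]$. Then $m$ is on throughout this interval, and phase $m+1$ is ready at its end.*

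*Proof.* By Lemma 1(b), $c_{m+2}\le\varepsilon$ on the whole interval. Similarly, $\mathrm{pass}(S_{m+2})\le\varepsilon$ on $[k,k\oplus2n]$, so $C_{m-1}$ is open and full there. Consider the condition

**(I)** $m$ is on, $C_m$ is full, and $S_{m+3}$ is blank.

Under (I), $C_m$ and $C_{m+1}$ are open and $S_{m+3}$ is erasing. So (I) passes to the next iteration whenever $m$ is favoured.

On $[k,k\oplus2n]$, condition (I) gives $G_m\ge x_{m-1}/2+x_{m+1}/2-o(1)=1/2-o(1)$. Hence (I) holds there, however the opponent's opening moves. By Lemma 1(d), $C_{m+1}$ is full from $k\oplus n$. From then on $G_{m+1}=1/2+o(1)$, so $m+1$ is on at $k\oplus2n$.

From $k\oplus2n$, extend (I) by requiring that $m+1$ is on and $C_{m+1}$ is full. Then $G_m$ and $G_{m+1}$ both equal $1/2+o(1)$. The extended condition therefore holds to the end of the interval.

During this time $S_m$ is erasing and $S_{m+2}$ is open. After $n^3$ rounds, the first is blank and the second is full. Then $C_{m+3}$ is erasing, and it is blank after $n$ more rounds. These states persist. Since $n^3+3n\le2n^3$, phase $m+1$ is ready at the end. ∎

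**Lemma 6 (Starting).** *Phase $0$ is ready at $k_0=0\oplus2n^5$. Moreover, $x_0\ge1/2$ on $[0,k_0]$, and action $0$ is on throughout $[0\oplus n,k_0]$.*

*Proof.* All chains are blank at iteration $0$. By Lemma 1(b), $c_B,c_1\le\varepsilon$ on $[0,k_0]$. Since $G_0\ge-3/2$, Lemma 3 gives $\Delta_0\ge1/6-o(1)$ there. The claims on $x_0$ follow from (A2) and (A3).

From $0\oplus n$ we have $G_3\ge1/2-o(1)$, so action $3$ is on from $0\oplus2n$. Then $S_1$ is open, and $S_2$ and $S_3$ are erasing. They reach the required states within $n^3$ rounds. After that, $C_3$ and $C_0$ are open and $C_2$ is erasing. They reach the required states within $n^5$ more rounds. ∎

### A.4 The memory

Given a word $z$, call $M_{m,u}$ a *one-cell* if $z_u=1$, and a *zero-cell* otherwise. Bank $m$ is *loaded with $z$ at $k$* if there is an iteration $l$ with $l\le k\le l\oplus2n^5$ such that

- the one-cells are full at $l$ and open on $[l,k)$;
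- the zero-cells are blank at $l$ and tolled on $[l,k)$.

**Lemma 7 (Copying).** *Let bank $m-1$ be loaded with $z$ at $k$. Let $x_m\ge1/2$ on $[k,k'']$, where $k''\le k\oplus2n^9$.*

*(a) Bank $m-1$ holds $z$ on $[k,k'']$.*

*(b) Suppose also that $m-1$ is on throughout $[k,k']$, where $k\oplus n\le k'\le k''\le k'\oplus2n^5$. Then bank $m$ is loaded with $f(z)$ at $k''$.*

*Proof.* By Lemma 2(d), all cells of bank $m-1$ are open and tolled on $[k,k'']$. The one-cells stay full by Lemma 1(c). The zero-cells have length $n^{10}$, so Lemma 1(b) applies to them for $100n^9$ rounds. This proves (a).

By (a) and Lemma 2(e), each cell of bank $m$ is writing or erasing on $[k,k']$, according to $f(z)$. By Lemma 1(a), it is accordingly full or blank at $k'$. By Lemma 2(e) again, it is accordingly open or tolled on $[k',k'']$. ∎

### A.5 Proof of Theorem 1

We show that for each finite multiple $r$ of $4$ with $r\le r^*$, there is an iteration $k_r\ge r$ with the following properties.

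- **(P1)** At $k_r$, phase $0$ is ready and bank $3$ is loaded with $z^r$.
- **(P2)** Each of $C_1$ and $D$ was blank at most $4n^5$ rounds before $k_r$.
- **(P3)** $c_D\le\varepsilon$ on $[0,k_r]$, and some action is on at each iteration of $[0\oplus n,k_r]$.

**Base case.** Take $k_0$ from Lemma 6. Bank $3$ is blank at iteration $0$. It is tolled on $[0,k_0]$ by Lemma 2(d), so it is loaded with $z^0=0$. Property (P2) is immediate, and (P3) follows from Lemmas 1(b) and 6.

**Induction step.** Let $r<r^*$. Let $k'_r$ be the first iteration from $k_r$ onwards with $c_1\ge1/4$. By (P2) and Lemma 1(b), $k'_r>k_r\oplus n^7$. By Lemmas 4 and 1(c), $k'_r\le k_r\oplus n^9$, and phase $0$ is ready on $[k_r,k'_r]$.

Bank $3$ holds $z^r$ on this interval, by Lemma 7(a). Since $z^r_1=0$, the chain $D$ is erasing there. It is therefore blank on $[k_r\oplus n,k'_r]$. On $[k_r,k_r\oplus n]$, we have $c_D\le\varepsilon$ by (P2) and Lemma 1(b). The chain $B$ is always open, so it is full from $0\oplus n^7$. By Lemma 1(b) for $D$, condition (H) holds for $100n^5$ rounds after $k'_r$.

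For $m=1,2,3,4$ in turn, set $k_{r+m}=k'_{r+m-1}\oplus2n^3$. By Lemma 5, phase $m$ is ready at $k_{r+m}$. For $m\le3$, let $k'_{r+m}$ be the first iteration from $k_{r+m}$ onwards with $c_{m+1}\ge1/4$. The chain $C_{m+1}$ has length $n^4$ and was blank at $k'_{r+m-1}$. Lemmas 1(b), 1(c) and 4 give
$$
k_{r+m}\oplus n\le k'_{r+m}\le k_{r+m}\oplus n^5,
$$
and phase $m$ stays ready until $k'_{r+m}$. All of this takes at most $3n^5+8n^3\le4n^5$ rounds after $k'_r$. So (H) holds wherever it was used.

Apply Lemma 7(b) with $(k,k',k'')=(k_{r+m},k'_{r+m},k_{r+m+1})$ for $m=0,1,2,3$. It shows that bank $3$ is loaded with $z^{r+4}$ at $k_{r+4}$. This gives (P1). The chain $D$ was blank at $k'_r$, and $C_1$ was blank at $k'_{r+3}$. This gives (P2). Throughout, $c_D\le\varepsilon$ and some action was on. This gives (P3).

**Proof of (i).** Consider an iteration $k\le k_r$. Let the owner of $m$ deviate by opening with $m$ and always going. She loses at most $o(1)$ in the start scenario. She loses at most $o(1)$ through $D$, by (P3). The total weight of the scenarios is $3+o(1)$. By (4), her expected reward is at least
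$$
\tfrac13\Big(\tfrac14x_{m-1}+\big(\tfrac34-c_{m+1}\big)x_{m+1}\Big)-o(1).
$$
Before $0\oplus n$, every $c_m$ is at most $\varepsilon$ by Lemma 1(b). The bound is then at least $1/12-o(1)$ for each player. From $0\oplus n$ onwards, use $c_{m+1}\le1$ and let each player choose her better opening. This gives
$$
\mathrm{expl}(\pi_k)\ge\tfrac1{12}\big(|x_0-x_2|+|x_1-x_3|\big)-o(1).
$$
Some action is on, so the right side is at least $1/13$. Since $k_r\ge r$, claim (i) follows.

**Proof of (ii).** Let $r=r^*$. The cell $M_{3,1}$ is full at $k_r$. It stays full while phase $0$ is ready, by Lemma 2(d). During that time $D$ is open.

By (P2) and Lemmas 1(b) and 4, phase $0$ is ready until $k_r\oplus n^7$. At that iteration $D$ is full, by Lemma 1(c). By the last sentence of Lemma 4, phase $0$ then stays ready forever, and $D$ and $M_{3,1}$ stay full.

At these iterations, $x_0$, $x_3$, $c_0$, $c_3$ and $c_D$ all equal $1+o(1)$. We bound the weighted reward of any deviation, up to $o(1)$. Player 1 obtains at most $1/4-1$ by opening with $1$, and at most $-1/4$ by opening with $3$. Player 2 obtains at most $1/4$ by opening with $0$, and at most $-1/4$ by opening with $2$. The two best replies therefore sum to $O(1/n)$. ∎

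### A.6 Proof of Corollary 1

Let $F:\{0,1\}^d\to\{0,1\}^d$ be given by a circuit. It is PSPACE-hard to decide whether $F^j(0)_1=1$ for some $j$. Indeed, $F$ can be the step map of a polynomial-space machine, encoded so that the initial configuration is $0$ and the first bit marks acceptance.

Write the circuit with AND, OR, NOT and identity gates of fan-in at most two. Arrange it in $e\ge4$ layers after the input layer, each reading only the previous layer. Negate every internal gate that evaluates to $1$ on the input $0$, and compensate in its successors. Each gate is still a conjunction or disjunction of at most two literals. All internal gates now evaluate to $0$ on the input $0$.

Identify the output layer with the input layer. This gives a network $f$ of polynomial size, with the first input bit as gate $1$. Its zero configuration is a consistent evaluation of the internal layers on the input $0$. By induction, the input layer of $z^r$ is $F^{\lceil r/e\rceil}(0)$. Since $e\ge4$, every iterate of $F$ appears at a multiple of $4$. Hence $f$ accepts if and only if $F^j(0)_1=1$ for some $j$.

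Take $n$ to be the larger of the number of gates and a sufficiently large constant. For magnetic mirror descent, take a rational temperature in $[n^{-1/2},n^{-1/4}]$. Theorem 1 and Proposition 2 give the hardness claim. For the second claim, let $F$ be a binary counter whose first bit is the most significant. Then $2^{d-1}\le r^*<\infty$, and the tree has size polynomial in $d$. ∎

## B Algorithm

### B.1 Proof of Proposition 1

At stage $0$, player 1 chooses a hidden bit. At stage $1$, player 2 guesses it, and receives $1$ if she is right and $-1$ otherwise. Initially, player 1 chooses $1$ with probability $2/3$.

The backup of player 1 anticipates the best guess, so it always returns the uniform rule. Averaging and exploration keep her probability of choosing $1$ strictly above $1/2$, and it tends to $1/2$. The backup of player 2 treats this probability as fixed, so it always returns the guess $1$. Her policy therefore tends to this pure guess. In the limit, the best replies of players 1 and 2 earn $1$ and $0$. ∎

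### B.2 Proof of Proposition 2

End each round at the first iteration at which the sum of its $\alpha_k$ reaches $1/8$. If $k<l$ lie in one round, the steps on $[k,l)$ sum to less than $1/8$. The interval $[k,k\oplus n)$ contains $n-1$ complete rounds, so the steps $\alpha_{j,h}$ on it sum to at least $(n-1)/16$. Also, $g_k\le-\varepsilon$ implies $\hat g_k<0$, and $g_k\le-\delta$ implies $\hat g_k\le-\delta/2$.

(a) Each step raises $p_k$ by at most $\alpha_k$, which gives (A1). The target probability is at most $1/2$ if $\hat g_k<0$. It is at most $\varepsilon/2$ if $\hat g_k\le-\delta/2$. This gives (A2). Under the hypothesis of (A3), $p_{k\oplus n}\le\varepsilon/2+\exp(-(n-1)/16)\le\varepsilon$.

(b) If $g_k\le2$, the step raises $p_k$ by at most $3\alpha_k/2$, which gives (A1). If $\hat g_k<0$, then $p_{k+1}\le p_k$, which gives (A2). Under the hypothesis of (A3), the unclipped decrements sum to at least $(n-1)\delta/64\ge1$. So $p_{k\oplus n}=0$.

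(c) If $g_k\le2$, then $\zeta_{k+1}\le\max(\zeta_k,0)+3\alpha_k$. Since $3/8<\log3$, this gives (A1).

The logit $\zeta_{k+1}$ is a convex combination of $\zeta_k$ and $\hat g_k/\tau$. Since $\exp(1-\delta/(2\tau))\le\varepsilon$, this gives (A2). It also gives $|\zeta_k|\le7n^{10}/\tau$.

If $\hat g_j\le-\delta/2$, then
$$
\zeta_{j+1}+\frac{\delta}{2\tau}\le\frac{1}{1+\alpha_{j,h}\tau}\Big(\zeta_j+\frac{\delta}{2\tau}\Big).
$$
Use $\log(1+x)\ge x/2$ on $[0,1]$. Under the hypothesis of (A3), we obtain
$$
\zeta_{k\oplus n}+\frac{\delta}{2\tau}\le\frac{8n^{10}}{\tau}\exp\big(-\tau(n-1)/32\big)\le1 .
$$
Hence $p_{k\oplus n}\le\exp(1-\delta/(2\tau))\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

Fix a constant $n$ for which Theorem 1 and Proposition 2 hold. Let $f$ have one gate, with bias $-1$ and no input, so that it never accepts. Set $L=n^{10}$, $\xi_0=n^{-44}$ and $c=1/(39L)$. The game $\mathcal M(n,f)$ has $L+1$ stages with decisions.

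Group the stages $1,\dots,T-2$ by the value of $\lfloor\log_2(\lambda_t/\min_{t'}\lambda_{t'})\rfloor$. There are at most $cT+1$ groups. For large $T$, some group contains $L+1$ stages. Place the decision stages of $\mathcal M(n,f)$ at these stages, in order. Make all other stages idle, and pay at stage $T-1$. Action values and exploitability are unchanged.

At each iteration, the step sizes at all decision histories now lie within a factor $2$ of each other. If $\sum_k\alpha_k=\infty$, Proposition 2(a) and Theorem 1(i) give $\mathrm{expl}(\pi_k)\ge1/13$ for all $k$. Any finite prefix of a step-size sequence extends to one with divergent sum, so the bound holds for every sequence.

Finally, divide the rewards by $3L$. This does not change the greedy actions, and the bound becomes $c$. ∎

### B.4 Proof of Theorem 3

We adapt the Lyapunov argument for continuous-time fictitious play (Harris, 1998; Hofbauer and Sorin, 2006). The additional difficulty is the interaction between different stages of the same player.

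Normalise $\lambda_0=1$ and write $\lambda_h=\lambda_{t(h)}$. Discard histories that cannot occur under any policy. Let $\Pi_\xi$ be the set of joint policies whose rules all have the form $(1-\xi)q+\xi\,\mathrm{unif}(h)$, for a distribution $q$. It is compact and convex, and it contains all iterates. On $\Pi_\xi$, each action has probability at least $\xi/K$, and each history has positive probability.

View $J^i$ as the polynomial obtained by summing over plays. For a history $h$ of player $i$, define
$$
F_h(\pi)=\frac{\partial J^i}{\partial\pi(h)}=\mathbb P^\pi(h)\,Q^\pi(h,\cdot),\qquad
e_h(\pi)=\max_{\beta\in\Pi_\xi}\langle F_h(\pi),\beta(h)-\pi(h)\rangle\ge0 .
$$
Let $W=\sum_h\lambda_he_h$, where the sum covers both players. This function is Lipschitz on $\Pi_\xi$.

The maximisers in $e_h$ are exactly the possible targets in (1). Let $\Phi(\pi)$ be the set of vectors $d$ with $d_h=\lambda_h(\beta(h)-\pi(h))$, where $\beta(h)$ is a maximiser for every $h$. Then $\pi_{k+1}-\pi_k\in\alpha_k\Phi(\pi_k)$.

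**Lemma 8.** *Every solution of $\dot\pi\in\Phi(\pi)$ in $\Pi_\xi$ satisfies $W(\pi(s))\le\exp(-s/2)\,W(\pi(0))$.*

*Proof.* Both $\pi$ and $W\circ\pi$ are Lipschitz. At almost every $s$, they are differentiable and $\dot\pi(s)=d\in\Phi(\pi(s))$. Fix such an $s$, and let $\beta$ be the corresponding maximiser. The function
$$
s'\mapsto\sum_h\lambda_h\big\langle F_h(\pi(s')),\,\beta(h)-\pi(s')(h)\big\rangle
$$
lies below $W\circ\pi$ and touches it at $s$. Their derivatives at $s$ therefore agree. Since $\langle F_h,d_h\rangle=\lambda_he_h$,
$$
\dot W=\sum_{h,h'}\frac{\partial^2J^{i(h)}}{\partial\pi(h)\,\partial\pi(h')}[d_h,d_{h'}]-\sum_h\lambda_h^2e_h,
$$
where $i(h)$ is the owner of $h$.

If $h$ and $h'$ have different owners, the terms $(h,h')$ and $(h',h)$ cancel, because $J^2=-J^1$. If they have the same owner, the term vanishes unless one is a strict prefix of the other.

Let $h'$ be a strict prefix of $h$, and let $a'$ be the action at $h'$ that leads to $h$. As a function of $\pi(h')$, the vector $F_h$ is proportional to $\pi(a'\mid h')$. Each of the two terms for this pair therefore equals
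$$
\frac{d_{h'}(a')}{\pi(a'\mid h')}\,\langle F_h,d_h\rangle\le\frac{K\lambda_{h'}}{\xi}\,\lambda_he_h .
$$
A history has one prefix at each earlier stage. The growth condition gives $\sum_{t<t(h)}\lambda_t\le\xi\lambda_h/(4K)$. Hence
$$
\dot W\le\sum_h\Big(\frac{2K}{\xi}\sum_{t<t(h)}\lambda_t-\lambda_h\Big)\lambda_he_h\le-\frac12\sum_h\lambda_h^2e_h\le-\frac W2 .
$$
Integrating gives the claim. ∎

We use the following fact (Benaïm et al., 2005, Proposition 1.3 and Theorems 4.1–4.2). Let $\Phi$ have a closed graph and non-empty, convex, uniformly bounded values. Let a bounded sequence satisfy $\pi_{k+1}-\pi_k\in\alpha_k\Phi(\pi_k)$, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Interpolate it linearly, with step $k$ taking time $\alpha_k$. Then every sequence of time shifts tending to infinity has a subsequence along which the shifted paths converge, uniformly on compact intervals, to a solution of $\dot\pi\in\Phi(\pi)$.

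Our map $\Phi$ meets these hypotheses once it is extended outside $\Pi_\xi$ by Euclidean projection. Let $\bar\pi$ be a limit point of the iterates, and fix $s>0$. Apply the fact to windows of length $s$ that end at iterates tending to $\bar\pi$. This gives a solution in $\Pi_\xi$ with $\pi(s)=\bar\pi$. By Lemma 8, $W(\bar\pi)\le\exp(-s/2)\max W$. Since $s$ is arbitrary, $e_h(\bar\pi)=0$ for every $h$.

Let $\sigma^i$ be a policy of player $i$ with $(\sigma^i,\bar\pi^{-i})\in\Pi_\xi$. Replace the rules of $\bar\pi^i$ by those of $\sigma^i$ one stage at a time, from the first stage to the last. This gives the performance-difference identity (Kakade and Langford, 2002):
$$
J^i(\sigma^i,\bar\pi^{-i})-J^i(\bar\pi)=\sum_{h:\,i(h)=i}\mathbb P^{\sigma^i,\bar\pi^{-i}}(h)\,\big\langle Q^{\bar\pi}(h,\cdot),\,\sigma^i(h)-\bar\pi^i(h)\big\rangle .
$$
Each term is non-positive, because $e_h(\bar\pi)=0$ and $\mathbb P^{\bar\pi}(h)>0$.

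Adding exploration at rate $\xi$ to an arbitrary policy changes the play with probability at most $\xi T$. It therefore changes the expected reward by at most $2\xi T$. So neither player gains more than $2\xi T$ by deviating from $\bar\pi$, and $\mathrm{expl}(\bar\pi)\le4\xi T$. Exploitability is continuous and $\Pi_\xi$ is compact, which proves the theorem. ∎
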